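\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbb V}
\newcommand{\E}{\mathbb E}
\newcommand{\bc}{\operatorname{bcirc}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\aff}{\operatorname{aff}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Square-root acceleration of TKGK]
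{Square-root acceleration of the Gearhart--Koshy Kaczmarz method under random reshuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For consistent tensor linear systems, Wang, Sun, Han and Xie proved that the
Kaczmarz method with generalized Gearhart--Koshy acceleration converges at least
as fast as the bound for the plain method. We show that under random
reshuffling, with all previous iterates kept, the same parameter-free method
attains an accelerated rate. After $k$ epochs its relative mean squared error is
at most $2(1-\sqrt\delta/4)^k$, where
$\delta=\max\{1-\bar\rho,\lambda/(1+\lambda)\}$. Here $\bar\rho$ is the average
of the previously known contraction factors, and $\lambda$ is the smallest
nonzero eigenvalue of the sum of the slice projectors. No symmetry or rank
condition is needed, and the constants do not depend on the size of the system.
For small $\lambda$, a lower bound shows that the resulting
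$O(\lambda^{-1/2}\log(1/\varepsilon))$ epochs are optimal in the worst case. In
the same setting we prove that, with high probability, any fixed number of small
eigenvalues affects the epoch count only through logarithms, as it does for
conjugate gradients. A modified method retains the square-root rate while
storing $O(1+\log(1/\delta))$ tensors.
\end{abstract}

\maketitle

\section{Introduction}

Videos and collections of images are naturally stored as third-order tensors,
and many reconstruction tasks for such data take the form
\begin{equation}\label{system}
\cA*\cX=\cB,\qquad \cA\in\R^{m\times\ell\times n},\quad \cB\in\R^{m\times p\times n},
\end{equation}
where $*$ is the $t$-product of Kilmer and Martin \cite{KM}. Matrix systems are
the case $n=1$. The tensor Kaczmarz (TK) method projects onto the equations of
one horizontal slice at a time \cite{MM}. One sweep through all $m$ slices is
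called an epoch.

Generalized Gearhart--Koshy acceleration \cite{GK,Tam,Rieger} adds a search
after each epoch. It moves to the point nearest to the solution in the affine
hull of the output of the sweep and the last $\tau$ iterates. Wang, Sun, Han and
Xie \cite{WSHX} proved that the resulting TKGK method converges linearly for
every consistent system. Their a priori bound on the contraction in an epoch
with ordering $\pi$ is $\rho_\pi$, the factor of the plain TK method. The number
of epochs that this bound guarantees is therefore the same with and without the
search, however large $\tau$ is. We show that under random reshuffling the
search gains a square root.

\subsection{Our contribution}
Assume that \eqref{system} is consistent and that an independent uniform
permutation is drawn in each epoch. Let $\lambda$ be the smallest nonzero
eigenvalue of the sum of the $m$ slice projectors. For a matrix with unit rows,
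this is the square of the smallest nonzero singular value. Let $\bar\rho$ be the
average of $\rho_\pi$ over all permutations, and put
$\delta=\max\{1-\bar\rho,\lambda/(1+\lambda)\}$.

\begin{itemize}
\item[1.] We prove that TKGK with $\tau=\infty$ has relative mean squared error
at most $2(1-\sqrt\delta/4)^k$ after $k$ epochs; see Theorem~\ref{main}. The
bound from \cite{WSHX} is $\bar\rho^{\,k}$. On a standard family of examples
with $\lambda\le1/2$, the guaranteed number of epochs per digit drops from order
at least $m^2/\lambda$ to order $\lambda^{-1/2}$; see Remark~\ref{example}. The
order $\lambda^{-1/2}$ is optimal for every $m\ge2$ and $\lambda\le1/64$; see
Theorem~\ref{lower}.

\item[2.] We show that the same method adapts to the spectrum. With high
probability, $\lambda$ may be replaced by the $(r+1)$st smallest eigenvalue, at
the price of a factor linear in $r$ and of logarithmic factors; see
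Theorem~\ref{outliers}. Thus TKGK shares a characteristic property of conjugate
gradients, although it applies a new, generally nonsymmetric operator in each
epoch.

\item[3.] We replace the window of past iterates by $L$ running averages. For
$L\ge1+\log_4(1/\delta)$ the modified method has relative mean squared error at
most $2(1-\sqrt\delta/8)^k$, and it has no parameter other than $L$; see
Theorem~\ref{short}.
\end{itemize}

For TKGK with a finite window, the accelerated bound is proved only for the
first $\tau$ epochs. We claim no improved upper bound for the incremental and
shuffle-once orderings.

\subsection{Related work}
The line search of Gearhart and Koshy \cite{GK} was extended to affine subspaces
by Tam \cite{Tam} and to several previous iterates by Rieger \cite{Rieger}.
Hegland and Rieger \cite{HR} identified the method with fixed ordering and full
memory as a minimal-error Krylov method. They obtained the conjugate gradient
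rate when the sweep operator is symmetric, as it is for a forward sweep followed
by a backward one. The spectral gap of that double sweep is $1-\rho_\pi$, which
can be of order $\lambda/m^2$. Further links between randomized iterations and
Krylov spaces appear in \cite{SHX}. The closest result to ours is
\cite[Theorem~3.5]{WSHX}, recalled below as Theorem~\ref{known}. We know of no
earlier accelerated rate for TKGK under random reshuffling.

Without acceleration, tight bounds for a fixed ordering are given in \cite{YD},
and the reshuffled Kaczmarz method is analyzed in \cite{HX}. In the dual setting
of coordinate descent, fixed orderings can lose a factor $m^2$ \cite{SY}, and
random permutations repair the standard bad example \cite{LW}. Sun, Luo and Ye
\cite{SLY} studied the mean of a randomly permuted sweep through a recursion
over subsets, which we also use, and obtained a spectral gap of order
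$\lambda/m$. The recent preprint \cite{RPCD} addresses the worst-case comparison
between random permutations and independent sampling for coordinate descent. We
claim no priority for estimates of unaccelerated type. The one we need,
Proposition~\ref{mean}, is proved in full.

With independent sampling, Nesterov-type Kaczmarz methods need
$O(\lambda^{-1/2}\log(1/\varepsilon))$ epochs when $\lambda\le1$ and their
momentum is tuned from spectral information \cite{LS,LiuW,GHRS}. Our potential
function has the form used in those analyses. The idea that a subspace
minimization can replace tuned momentum goes back to Nemirovski; see
\cite{NY,NGGD,DT}. What allows us to apply it to a whole reshuffled epoch is
that the mean sweep is symmetric, and that a single sweep is bounded in terms of
the mean with an absolute constant. Theorem~\ref{outliers} is an analogue of the
conjugate gradient bounds for isolated small eigenvalues \cite{AL}. Block
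Kaczmarz methods that remove the effect of \emph{large} outlying singular values
are developed in \cite{DNRY}.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and recalls the TKGK method.
Section~\ref{sec:main} states the upper and lower bounds.
Section~\ref{sec:short} presents the variant with short memory, and
Section~\ref{sec:concl} lists open questions. The proofs are collected in the
Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}
We write $[m]=\{1,\dots,m\}$. Tensors carry the Frobenius inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a positive definite
operator $G$ we put $\|x\|_G^2=\langle x,Gx\rangle$. The symbol $\preceq$
denotes the semidefinite order.

\subsection{Tensor basics}
Let $A_0,\dots,A_{n-1}$ be the frontal slices of $\cA$, indexed modulo $n$, and
let $\cA_{i::}$ be its $i$th horizontal slice. The block circulant matrix
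$\bc(\cA)$ has $(j,t)$ block $A_{j-t}$. The $j$th frontal slice of $\cA*\cX$ is
$\sum_tA_{j-t}X_t$. The transpose and pseudoinverse are determined by
$\bc(\cA^\top)=\bc(\cA)^\top$ and $\bc(\cA^\dagger)=\bc(\cA)^\dagger$.

Throughout, $\cA\ne0$, the system \eqref{system} is consistent, and
\[
\V=\{\cA^\top*\cY:\ \cY\in\R^{m\times p\times n}\}.
\]
The map $Q_i\cX=\cA_{i::}^\dagger*\cA_{i::}*\cX$ is an orthogonal projector, and
the ranges of $Q_1,\dots,Q_m$ together span $\V$. We regard all operators as
acting on $\V$, and set
\[
P_i=I-Q_i,\qquad H=\sum_{i=1}^mQ_i,\qquad M=H(I+H)^{-1}.
\]
Then $H$ is positive definite and $M^{-1}=I+H^{-1}$. The eigenvalues
$\lambda=\lambda_1\le\lambda_2\le\cdots$ of $H$ are the nonzero eigenvalues of
$\bc(\sum_i\cA_{i::}^\dagger*\cA_{i::})$, each repeated $p$ times. The
eigenvalues of $M$ are $\sigma_i=\lambda_i/(1+\lambda_i)$.

\subsection{The TKGK method}
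Put $\cP_i(\cX)=\cX-\cA_{i::}^\dagger*(\cA_{i::}*\cX-\cB_{i::})$. For a
permutation $\pi$ of $[m]$, define
\[
\cP_\pi=\cP_{\pi(m)}\circ\cdots\circ\cP_{\pi(1)},\qquad
T_\pi=P_{\pi(m)}\cdots P_{\pi(1)},\qquad \rho_\pi=\|T_\pi\|^2 .
\]
Let $\cX_*^0=\cX^0+\cA^\dagger*(\cB-\cA*\cX^0)$ be the solution nearest to the
starting tensor $\cX^0$. It is the least-norm solution if $\cX^0\in\V$. Given
permutations $\pi_0,\pi_1,\dots$ and $\tau\in\{1,2,\dots,\infty\}$, the TKGK
method takes $\cX^{k+1}$ to be the point nearest to $\cX_*^0$ in
\[
\aff\{\cX^{j},\dots,\cX^k,\cP_{\pi_k}(\cX^k)\},\qquad j=\max\{k-\tau+1,0\}.
\]
This point can be computed without knowing $\cX_*^0$ \cite{Rieger,WSHX}. If a
solution is reached, the sequence is constant from then on. We use the notation
\[
e_k=\cX^k-\cX_*^0,\qquad
g_k=\cX^k-\cP_{\pi_k}(\cX^k)=(I-T_{\pi_k})e_k,\qquad
\gamma_k=\langle e_k,g_k\rangle .
\]
Both $e_k$ and $g_k$ lie in $\V$.

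\begin{theorem}[{\cite[Theorems~2.1 and~3.5]{WSHX}}]\label{known}
For every permutation $\pi$ we have $\rho_\pi<1$. For every $\tau$, the TKGK
iterates satisfy $\|e_{k+1}\|^2\le\rho_{\pi_k}\|e_k\|^2$.
\end{theorem}

The statement in \cite{WSHX} also contains an intermediate factor, denoted there
by $1-\beta_k\zeta_k^2$. It is expressed through the current iterates and the
unknown solution, and $\rho_{\pi_k}$ is the a priori bound proved for it.

The next lemma records the geometry of the full-memory method, which is known
from \cite{Rieger,HR}.

\begin{lemma}\label{geometry}
Let $\tau=\infty$. Then $e_k$ is the point of least norm in
\[
\mathbb A_k:=e_0+\spn\{g_0,\dots,g_{k-1}\}=\aff\{e_0,\dots,e_k\}.
\]
In particular, $e_k\perp g_j$ for $j<k$. The steps $s_j=e_j-e_{j+1}$ are
mutually orthogonal, and $\|s_j\|^2=\|e_j\|^2-\|e_{j+1}\|^2$.
\end{lemma}

\section{TKGK with random reshuffling}\label{sec:main}

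Under \emph{random reshuffling} (RR), the permutations $\pi_0,\pi_1,\dots$ are
independent and uniform. Let $\cF_k$ be the $\sigma$-algebra generated by
$\pi_0,\dots,\pi_{k-1}$, and let $\E_k$ denote expectation given $\cF_k$. With
$\pi$ uniform, define
\[
C=I-\E T_\pi,\qquad \bar\rho=\E\rho_\pi,\qquad
\delta=\max\Big\{1-\bar\rho,\ \frac{\lambda}{1+\lambda}\Big\}\in(0,1].
\]
Thus $\E_kg_k=Ce_k$. We first compare a single sweep with $M$, and then the mean
sweep with $M$.

\begin{lemma}\label{sweep}
Let $e\in\V$, let $\pi$ be any permutation, and put $g=(I-T_\pi)e$ and
$\gamma=\langle e,g\rangle$. Then
\[
\|g\|_{M^{-1}}^2\le2\gamma,\qquad \gamma\le2\|e\|_M^2,\qquad
\|e-\tfrac12g\|^2\le\|e\|^2-\tfrac12\gamma .
\]
\end{lemma}

\begin{prop}\label{mean}
The operator $C$ is self-adjoint, and
\[
\tfrac12M\preceq C\preceq2M,\qquad C\succeq\tfrac{\delta}{2}I .
\]
\end{prop}

For every $\tau$, the search set of TKGK contains $\cX^k-\frac12g_k$. The two
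results above therefore give, for every outcome of $\pi_k$,
\begin{equation}\label{key}
\|g_k\|_{C^{-1}}^2\le4\gamma_k\le8\big(\|e_k\|^2-\|e_{k+1}\|^2\big),
\qquad \gamma_k\le4\|e_k\|_C^2 .
\end{equation}
So $C^{-1}g_k$ is an unbiased estimate of $e_k$, and its squared $C$-norm is at
most eight times the progress made in that epoch.

\subsection{Convergence analysis}
Our main result is the following.

\begin{theorem}\label{main}
Let \eqref{system} be consistent, let $\cX^0$ be arbitrary, and let $\{\cX^k\}$
be generated by TKGK with RR and truncation parameter
$\tau\in\{1,2,\dots,\infty\}$.
\begin{itemize}
\item[(i)] For every $k\le\tau$, and hence for every $k$ if $\tau=\infty$,
\[
\E\|\cX^k-\cX_*^0\|^2\le2\Big(1-\frac{\sqrt\delta}{4}\Big)^k\|\cX^0-\cX_*^0\|^2 .
\]
For $\eta\in(0,1)$, with probability at least $1-\eta$ we have
$\|e_k\|^2\le\frac2\eta(1-\sqrt\delta/4)^k\|e_0\|^2$ for all $k\le\tau$
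simultaneously.
\item[(ii)] For every $k$, including $k\ge\tau$,
\[
\E_k\|e_{k+1}\|^2\le\min\{\bar\rho,\,1-\delta/4\}\,\|e_k\|^2 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Under RR, Theorem~\ref{known} gives $\E\|e_k\|^2\le\bar\rho^{\,k}\|e_0\|^2$, and
part (ii) retains this bound. The rate in part (i) is strictly better whenever
$1-\bar\rho<1/16$. Relative mean squared error $\varepsilon$ is reached after
\[
k=\big\lceil4\delta^{-1/2}\ln(2/\varepsilon)\big\rceil
\]
epochs, provided that $\tau$ is at least this number. The largest eigenvalue
$\lambda_{\max}$ of $H$, which lies in $[1,m]$, does not enter. In comparison,
the standard bound for conjugate gradients on the normalized normal equations
involves $\sqrt{\lambda_{\max}/\lambda}$.
\end{remark}

The gain over Theorem~\ref{known} can be much larger than a square root, as the
example of \cite{SY,LW} shows.

\begin{remark}\label{example}
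Let $n=p=1$, $\ell=m\ge2$ and $\lambda\in(0,1)$. Let $A$ be the positive square
root of $\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top$. Its rows $a_j$ are unit
vectors with $\langle a_i,a_j\rangle=1-\lambda$ for $i\ne j$, and $H=A^2$ has
smallest eigenvalue $\lambda$. By symmetry, $\rho_\pi$ does not depend on $\pi$.

Choose $e$ with $\langle a_j,e\rangle=1+(1-\lambda)(j-1)$. In the natural order,
the $j$th projection subtracts exactly $a_j$, so $\|e\|^2-\|T_\pi e\|^2=m$.
Keeping only the component of $Ae$ orthogonal to $\mathbf 1$ gives
$\|e\|^2\ge(1-\lambda)^2m(m^2-1)/(12\lambda)$. Hence
\[
1-\rho_\pi\le\frac{12\lambda}{(1-\lambda)^2(m^2-1)}\qquad\text{for every }\pi .
\]
For $\lambda\le1/2$, the bound of Theorem~\ref{known} thus requires
$\Omega(m^2/\lambda)$ epochs per digit, while that of Theorem~\ref{main}(i)
requires $O(\lambda^{-1/2})$.
\end{remark}

\subsection{Isolated small eigenvalues}
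The rate in Theorem~\ref{main} is determined by the smallest eigenvalue. With
full memory, a few small eigenvalues have much less effect than this suggests.

\begin{theorem}\label{outliers}
Let \eqref{system} be consistent, and run TKGK with RR and $\tau=\infty$ from
any $\cX^0$. Fix $0\le r<\dim\V$ and $\varepsilon,\eta\in(0,1)$, and set
\begin{gather*}
\kappa=\frac{\sigma_{r+1}}{\sigma_1},\qquad
N=\Big\lceil2+2\log_2\frac{\kappa^{6r+1}}{\varepsilon}\Big\rceil,\\
\Lambda=\ln\frac{5N}{\eta},\qquad
K=\Big\lceil1152\sqrt{\Lambda/\sigma_{r+1}}+32\Lambda\Big\rceil .
\end{gather*}
With probability at least $1-\eta$, we have
$\|e_k\|^2\le\varepsilon\|e_0\|^2$ for all $k\ge NK$.
\end{theorem}

\begin{remark}
For $\varepsilon\le1/2$ the number of epochs is
\[
O\Big(\big(\sqrt{\Lambda/\sigma_{r+1}}+\Lambda\big)
\big(r\log\kappa+\log(1/\varepsilon)\big)\Big).
\]
Apart from the factors involving $\Lambda$, this has the form of the conjugate
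gradient estimate \cite{AL}. If $r,\lambda_{r+1},\varepsilon,\eta$ are fixed and
$\lambda\to0$, it is $O(\log(1/\lambda)\log\log(1/\lambda))$. The method does
not need to know $r$. Eigenvalues are counted with their multiplicity on $\V$,
which includes the factor $p$. The constants have not been optimized.
\end{remark}

\subsection{A lower bound}
Without further information on the spectrum, the dependence on $\lambda$ in
Theorem~\ref{main} cannot be improved. The construction is a circulant version
of the classical chain example \cite{NY}.

\begin{theorem}\label{lower}
Let $m\ge2$, $n\ge4$ and $0<\lambda\le1/64$. There is a consistent system with
$\cA\in\R^{m\times2\times n}$, $p=1$ and $\lambda_1=\lambda$ such that TKGK,
started at $\cX^0=0$ with any $\tau$ and any sequence of permutations, satisfies
\[
\|e_k\|^2\ge\tfrac12\big(1-6\sqrt\lambda\big)^k\|e_0\|^2
\qquad\text{for all }k\le n/4 .
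\]
\end{theorem}

Consequently, for $\lambda\le1/64$ and $\varepsilon\le1/4$, the worst-case
number of epochs that TKGK with RR and $\tau=\infty$ needs to reach relative
mean squared error $\varepsilon$ is $\Theta(\lambda^{-1/2}\log(1/\varepsilon))$.
The worst case is over systems of all sizes with the given $\lambda$.

\section{An implementation with logarithmic memory}\label{sec:short}

The proof of Theorem~\ref{main} uses the past iterates through a single
auxiliary point, which depends on a rate parameter. Algorithm~\ref{alg} stores
this point for $L$ dyadic values of the parameter and searches over all of them.
It is a modification of TKGK, and its iterates are in general different.

\begin{algorithm}[ht]
\caption{TKGK with running averages}\label{alg}
\begin{flushleft}
\textbf{Input:} $\cA$, $\cB$, $\cX^0$ and an integer $L\ge1$. Set
$\theta_i=2^{-i-1}$ and $\cV_i^0=\cX^0$ for $i\in[L]$.

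For $k=0,1,\dots$:
\end{flushleft}
\begin{enumerate}
\item[1:] Draw a uniform permutation $\pi_k$. Compute
$\cD_k=\cP_{\pi_k}(\cX^k)-\cX^k$ and the sum $R_k$ of the squared lengths of the
$m$ projection steps. Stop if $\cD_k=0$.
\item[2:] Let $\cU_k$ be the component of $\cD_k$ orthogonal to
$\spn\{\cV_i^k-\cX^k:i\in[L]\}$.
\item[3:] Set $\cX^{k+1}=\cX^k+\dfrac{R_k+\|\cD_k\|^2}{2\|\cU_k\|^2}\,\cU_k$.
\item[4:] Set
$\cV_i^{k+1}=(1-\theta_i)\cV_i^k+\theta_i\cX^k+\dfrac{1}{8\theta_i}\cD_k$ for
$i\in[L]$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{short}
Let \eqref{system} be consistent. Algorithm~\ref{alg} is well defined, stops
only at $\cX_*^0$, and satisfies the bound of Theorem~\ref{main}(ii) for every
$L$. If $L\ge1+\log_4(1/\delta)$, then for all $k\ge0$,
\[
\E\|\cX^k-\cX_*^0\|^2\le2\Big(1-\frac{\sqrt\delta}{8}\Big)^k\|\cX^0-\cX_*^0\|^2 .
\]
\end{theorem}

Besides the sweep, an epoch costs $O(L^2\ell pn)$ operations when Step~2 is done
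by Gram--Schmidt orthogonalization. Taking $L$ larger than necessary does not
affect the bound. For example, $L=21$ covers every system with
$\delta\ge10^{-12}$.

\section{Concluding remarks}\label{sec:concl}

Under random reshuffling and with full memory, the Gearhart--Koshy search turns
the Kaczmarz method into an accelerated method. Its worst-case dependence on
small $\lambda$ is optimal, and it adapts to isolated small eigenvalues.

Several questions remain open. We do not know whether the sliding window of TKGK
preserves acceleration after the first $\tau$ epochs, since our proof needs
orthogonality to directions that the window discards. The constants $1/4$ and
$6$ in Theorems~\ref{main} and~\ref{lower} leave a gap. It would also be useful
to remove the factors involving $\Lambda$ from Theorem~\ref{outliers}. All
results here concern exact arithmetic.

\section{Appendix. Proof of the main results}

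\subsection{Proof of Lemmas~\ref{geometry} and~\ref{sweep}}

\begin{proof}[Proof of Lemma~\ref{geometry}]
The first assertion holds for $k=0$. Assume it for $k$. The search set,
translated by $-\cX_*^0$, is then
$\aff(\mathbb A_k\cup\{e_k-g_k\})=\mathbb A_{k+1}$, and $e_{k+1}$ is its point
of least norm. If $e_k=0$, then $g_k=e_{k+1}=0$ and nothing changes. Otherwise
$\|e_{k+1}\|<\|e_k\|$ by Theorem~\ref{known}, so $e_{k+1}\notin\mathbb A_k$.
Since $\dim\mathbb A_{k+1}\le\dim\mathbb A_k+1$, it follows that
$\aff\{e_0,\dots,e_{k+1}\}=\mathbb A_{k+1}$.

Minimality gives $e_k\perp g_j$ for $j<k$. As
$s_j\in\spn\{g_0,\dots,g_j\}$, we have $e_k\perp s_j$ for all $k>j$. This
implies the remaining assertions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{sweep}]
Put $x_0=e$, $d_j=Q_{\pi(j)}x_{j-1}$ and $x_j=x_{j-1}-d_j$. Then
$g=\sum_jd_j$. By Pythagoras' theorem,
\begin{equation}\label{pyth}
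R:=\sum_{j=1}^m\|d_j\|^2=\|e\|^2-\|T_\pi e\|^2=2\gamma-\|g\|^2 .
\end{equation}
Each index occurs exactly once in $\pi$. Hence, for every $v\in\V$,
\[
\langle v,g\rangle=\sum_j\langle Q_{\pi(j)}v,d_j\rangle\le\|v\|_H\sqrt R .
\]
Taking $v=H^{-1}g$ gives $\|g\|_{H^{-1}}^2\le R$, so
$\|g\|_{M^{-1}}^2\le\|g\|^2+R=2\gamma$. Next,
$\gamma\le\|e\|_M\|g\|_{M^{-1}}\le\|e\|_M\sqrt{2\gamma}$, which is the second
inequality. The third follows from
$\|e-g/2\|^2=\|e\|^2-\gamma+\|g\|^2/4$ and $\|g\|^2\le2\gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{mean}}

\begin{proof}
The adjoint of $T_\pi$ is the sweep in the reversed order, and reversal
preserves the uniform distribution. Hence $C$ is self-adjoint. Averaging the
second inequality of Lemma~\ref{sweep} gives $C\preceq2M$. Averaging
$2\gamma\ge R\ge(1-\rho_\pi)\|e\|^2$, which follows from \eqref{pyth}, gives
$C\succeq\frac12(1-\bar\rho)I$. It remains to prove $C\succeq\frac12M$, which
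also gives $C\succeq\frac12\sigma_1I$.

Fix $e\in\V$. For $S\subseteq[m]$, let $F(S)$ be the average of
$P_{i_{|S|}}\cdots P_{i_1}e$ over all orderings $(i_1,\dots,i_{|S|})$ of $S$,
with $F(\emptyset)=e$. For uniform $\pi$, put
\[
S_j=\{\pi(1),\dots,\pi(j)\},\qquad F_j=F(S_j),\qquad f_j=\E\|F_j\|^2 .
\]
Given $S_j$, the index $\pi(j)$ is uniform on $S_j$, and $\pi(j+1)$ is uniform
on its complement.

\emph{Step 1: decrease of $f_j$.}
Put $u_j=\E\|Q_{\pi(j+1)}F_j\|^2$ and $w_j=\E\|Q_{\pi(j)}F_j\|^2$, with $w_0=0$.
Grouping orderings by their last element gives
$F_{j+1}=\E[P_{\pi(j+1)}F_j\mid S_{j+1}]$. Therefore
\[
f_j-u_j=\E\|P_{\pi(j+1)}F_j\|^2
=f_{j+1}+\E\|P_{\pi(j+1)}F_j-F_{j+1}\|^2\ge f_{j+1}+w_{j+1}.
\]
For the inequality, apply $Q_{\pi(j+1)}$ inside the last norm. Summing over $j$
gives
\begin{equation}\label{step1}
f_0-f_J\ge\sum_{j=0}^{J-1}(u_j+w_j),\qquad 0\le J\le m .
\end{equation}

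\emph{Step 2: passage to means.}
Put $x_j=\E F_j$, $y_j=\E Q_{\pi(j+1)}F_j$ and $z_j=\E Q_{\pi(j)}F_j$, with
$z_0=0$. Then $x_0=e$, and for $0\le j<m$,
\begin{equation}\label{means}
x_{j+1}=x_j-y_j,\qquad Hx_j=(m-j)y_j+jz_j .
\end{equation}
For a fixed $v$ we have $\E\|Q_{\pi(j+1)}v\|^2=\|v\|_H^2/m$. The
Cauchy--Schwarz inequality thus gives
$\langle v,y_j\rangle\le\|v\|_H\sqrt{u_j/m}$. Taking $v=H^{-1}y_j$, and arguing
in the same way for $z_j$, we obtain
\begin{equation}\label{step2}
u_j+w_j\ge m\big(\|y_j\|_{H^{-1}}^2+\|z_j\|_{H^{-1}}^2\big).
\end{equation}

\emph{Step 3: a scalar inequality.}
Fix a unit eigenvector of $H$ with eigenvalue $h$, and write
$\hat x_j,\hat y_j,\hat z_j$ for the coordinates along it. Put $a=h/m$ and
$t=j/m$, and let $\phi\in[0,1]$. By \eqref{means},
\[
(1-t)(\hat y_j-a\phi\hat x_j)+t\hat z_j=a\big(1-(1-t)\phi\big)\hat x_j .
\]
Since $(1-t)^2+t^2\le1$, it follows that
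$(\hat y_j-a\phi\hat x_j)^2+\hat z_j^2\ge a^2(1-\phi)^2\hat x_j^2$. Using
$\hat x_{j+1}^2\ge\hat x_j^2-2\hat x_j\hat y_j$, we get
\begin{align*}
\frac{\hat y_j^2+\hat z_j^2}{a}+\phi\hat x_{j+1}^2
&\ge\frac{(\hat y_j-a\phi\hat x_j)^2+\hat z_j^2}{a}+(\phi-a\phi^2)\hat x_j^2\\
&\ge\big(\phi+a(1-2\phi)\big)\hat x_j^2 .
\end{align*}
Let $\phi_l=la/(1+h)$. If $0\le l\le m/2$, then $1-2\phi_l\ge1/(1+h)$, and so
$\phi_l+a(1-2\phi_l)\ge\phi_{l+1}$. For $0\le j<J\le\lceil m/2\rceil$ we may
therefore take $\phi=\phi_{J-j-1}$, which yields
\[
\frac mh(\hat y_j^2+\hat z_j^2)\ge\phi_{J-j}\hat x_j^2-\phi_{J-j-1}\hat x_{j+1}^2 .
\]
The right-hand sides telescope to
$\phi_J\hat x_0^2=\frac Jm\frac h{1+h}\hat x_0^2$. Summing over an orthonormal
eigenbasis and using \eqref{step1} and \eqref{step2}, we conclude that
\begin{equation}\label{step3}
f_0-f_J\ge\frac Jm\|e\|_M^2,\qquad 0\le J\le\lceil m/2\rceil .
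\end{equation}

\emph{Step 4: splitting the sweep.}
Let $J=\lfloor m/2\rfloor$. We have
\[
\langle e,T_\pi e\rangle
=\langle P_{\pi(J+1)}\cdots P_{\pi(m)}e,\ P_{\pi(J)}\cdots P_{\pi(1)}e\rangle .
\]
Given $S_J$, the orderings of $S_J$ and of its complement are independent and
uniform. Hence
\[
\E\langle e,T_\pi e\rangle=\E\langle F([m]\setminus S_J),F(S_J)\rangle
\le\tfrac12(f_{m-J}+f_J).
\]
Since $f_0=\|e\|^2$, applying \eqref{step3} to $J$ and to $m-J$ gives
$\langle e,Ce\rangle\ge\frac12\|e\|_M^2$.
\end{proof}

\subsection{Proof of Theorems~\ref{main} and~\ref{short}}
From now on $W=C^{-1}$. Both theorems follow from one lemma.

\begin{lemma}\label{potential}
Let $0<\theta\le\sqrt\delta/4$. Let $e_k\in\V$ be $\cF_k$-measurable, put
$g_k=(I-T_{\pi_k})e_k$, and define
\[
v_0=e_0,\qquad v_{k+1}=(1-\theta)v_k+\theta e_k-\frac{1}{8\theta}\,g_k .
\]
Suppose that for all $k$,
\[
\|e_{k+1}\|\le\|e_k-\tfrac12g_k\|\qquad\text{and}\qquad
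\langle v_k-e_k,e_k\rangle=0 .
\]
Then $\Psi_k=\|e_k\|^2+8\theta^2\|v_k\|_W^2$ satisfies $\Psi_0\le2\|e_0\|^2$ and
$\E_k\Psi_{k+1}\le(1-\theta)\Psi_k$.
\end{lemma}

\begin{proof}
Proposition~\ref{mean} gives $8\theta^2W\preceq(16\theta^2/\delta)I\preceq I$.
This proves the bound on $\Psi_0$. Put $z=(1-\theta)v_k+\theta e_k$. By
convexity,
\[
8\theta^2\|z\|_W^2\le(1-\theta)\,8\theta^2\|v_k\|_W^2+\theta\|e_k\|^2 .
\]
Since $\E_kg_k=Ce_k$, the second hypothesis gives
\[
\E_k\langle z,Wg_k\rangle=\langle z,e_k\rangle=\|e_k\|^2 .
\]
The first hypothesis is all that was used to derive \eqref{key}, so
$\|g_k\|_W^2\le8(\|e_k\|^2-\|e_{k+1}\|^2)$. Consequently,
\begin{align*}
8\theta^2\,\E_k\|v_{k+1}\|_W^2
&=8\theta^2\|z\|_W^2-2\theta\,\E_k\langle z,Wg_k\rangle+\tfrac18\E_k\|g_k\|_W^2\\
&\le(1-\theta)\,8\theta^2\|v_k\|_W^2-\theta\|e_k\|^2+\|e_k\|^2-\E_k\|e_{k+1}\|^2 .
\end{align*}
Rearranging proves the lemma.
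\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For (ii), Theorem~\ref{known} gives the factor $\bar\rho$. By \eqref{key} and
Proposition~\ref{mean},
\[
\|e_k\|^2-\E_k\|e_{k+1}\|^2\ge\tfrac12\E_k\gamma_k
=\tfrac12\|e_k\|_C^2\ge\tfrac\delta4\|e_k\|^2 .
\]

For (i), the iterates $\cX^0,\dots,\cX^\tau$ coincide with those of the
full-memory method, so we may assume $\tau=\infty$. Apply Lemma~\ref{potential}
with $\theta=\sqrt\delta/4$. Its first hypothesis holds by the definition of the
method. By induction, $v_k\in\mathbb A_k$, so the second hypothesis follows from
Lemma~\ref{geometry}. Hence
\[
\E\|e_k\|^2\le\E\Psi_k\le2(1-\theta)^k\|e_0\|^2 .
\]
The probability bound is the maximal inequality for the nonnegative
supermartingale $(1-\theta)^{-k}\Psi_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{short}]
Define $e_k,g_k,\gamma_k$ as before, so that $\cD_k=-g_k$. By \eqref{pyth},
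$\gamma_k=\frac12(R_k+\|\cD_k\|^2)$. All tensors produced by the algorithm lie
in $\cX^0+\V$. As $\rho_{\pi_k}<1$, we have $\cD_k=0$ exactly when $e_k=0$, and
$\gamma_k>0$ otherwise.

We show by induction that $e_k\perp\cV_i^k-\cX^k$ for all $i$. This is clear for
$k=0$. Assume it for $k$, and let $e_k\ne0$. Then
$\langle e_k,\cU_k\rangle=\langle e_k,\cD_k\rangle=-\gamma_k\ne0$, so
$\cU_k\ne0$. The tensor $e_{k+1}=e_k+\gamma_k\cU_k/\|\cU_k\|^2$ is orthogonal to
$\cU_k$ and to every $\cV_i^k-\cX^k$. Thus $\cX^{k+1}$ is the point nearest to
$\cX_*^0$ in
\[
\aff\{\cX^k,\cV_1^k,\dots,\cV_L^k,\cP_{\pi_k}(\cX^k)\}.
\]
This set contains every $\cV_i^{k+1}$, which completes the induction. It also
contains $\cX^k-g_k$ and $\cX^k-\frac12g_k$, so the proof of
Theorem~\ref{main}(ii) applies.

If $L\ge1+\log_4(1/\delta)$, then $\theta_L\le\sqrt\delta/4\le\theta_1$. Some
$\theta_i$ therefore lies in $(\sqrt\delta/8,\sqrt\delta/4]$. Apply
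Lemma~\ref{potential} with $\theta=\theta_i$ and $v_k=\cV_i^k-\cX_*^0$. After
termination we set $e_k=0$, and both hypotheses of the lemma hold trivially.
\end{proof}

\subsection{Proof of Theorem~\ref{outliers}}
We need a vector form of Hoeffding's inequality in which only the radial part of
each increment is centered. The argument with the hyperbolic cosine follows
\cite{Pinelis}.

\begin{lemma}\label{hoeffding}
Let $X_1,\dots,X_K$ be adapted random vectors in a Euclidean space, with partial
sums $Z_j$ and $Z_0=0$. Suppose that $\|X_j\|\le c$ and that
$\langle Z_{j-1},X_j\rangle$ has conditional mean zero given the past. Then
$\Pr\big(\|Z_K\|>c\sqrt{2K\Lambda}\big)\le2e^{-\Lambda}$ for every $\Lambda>0$.
\end{lemma}

\begin{proof}
Put $z=\|Z_{j-1}\|$. We have
$\|Z_j\|^2\le z^2+c^2+2\langle Z_{j-1},X_j\rangle$. The right-hand side lies in
$[(z-c)^2,(z+c)^2]$, and its conditional mean is the midpoint of this interval.
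For $t>0$, the function $u\mapsto\cosh(t\sqrt u)$ is increasing and convex.
Hence the conditional mean of $\cosh(t\|Z_j\|)$ is at most
\[
\tfrac12\big[\cosh(t(z-c))+\cosh(t(z+c))\big]=\cosh(tz)\cosh(tc).
\]
It follows that $\E\cosh(t\|Z_K\|)\le e^{Kt^2c^2/2}$. Markov's inequality with
$t=\sqrt{2\Lambda/K}/c$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{outliers}]
Divide the first $NK$ epochs into blocks $I_i=\{(i-1)K,\dots,iK-1\}$ for
$i\in[N]$. Put
\[
E_i=\|e_{(i-1)K}\|^2,\qquad \Delta_i=E_i-E_{i+1}=\sum_{j\in I_i}\|s_j\|^2 .
\]

\emph{Step 1: each block has an average of small $M$-norm.}
If $e_j\ne0$, let $\alpha_j=1/\|e_j\|_C$ and $Y_j=\alpha_j^2\gamma_j$. If
$e_j=0$, let $\alpha_j=0$ and $Y_j=1$. Then $\alpha_j$ is $\cF_j$-measurable,
and \eqref{key} gives
\[
0\le Y_j\le4,\qquad \E_jY_j=1,\qquad
\|\alpha_jg_j\|_W\le4,\qquad \|\alpha_j(g_j-Ce_j)\|_W\le5 .
\]
The vectors $\alpha_j(g_j-Ce_j)$ are martingale differences. The vectors
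$\alpha_jg_j$ are not, but Lemma~\ref{geometry} gives, for $l<j$,
\[
\E_j\langle\alpha_lg_l,W\alpha_jg_j\rangle
=\alpha_l\alpha_j\langle g_l,e_j\rangle=0 .
\]
So Lemma~\ref{hoeffding} applies to both families on the block $I_i$, in the
norm $\|\cdot\|_W$. Their difference is $\alpha_jCe_j$, and
$\|Cx\|_W=\|x\|_C$. Moreover, the scalar Azuma--Hoeffding inequality gives
$\Pr(\sum_{j\in I_i}Y_j<K/2)\le e^{-K/32}\le e^{-\Lambda}$. With probability at
least $1-5Ne^{-\Lambda}=1-\eta$, we therefore have
\begin{equation}\label{event}
\Big\|\sum_{j\in I_i}\alpha_je_j\Big\|_C\le9\sqrt{2K\Lambda}
\quad\text{and}\quad \sum_{j\in I_i}Y_j\ge\frac K2
\qquad\text{for all }i\in[N].
\end{equation}

The rest of the proof is deterministic, on the event \eqref{event}. If $e_j=0$
for some $j\le NK$, there is nothing to prove. Assume otherwise, so that every
$\Delta_i$ is positive. Let $\bar e_i$ be the convex combination of
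$\{e_j:j\in I_i\}$ with weights proportional to $\alpha_j$.

We have $Y_j^{1/3}\ge4^{-2/3}Y_j$, and
$\sum_{j\in I_i}\gamma_j\le2\Delta_i$ by \eqref{key}. H\"older's inequality then
gives
\[
\frac{K^3}{128}\le\Big(\sum_{j\in I_i}\gamma_j^{1/3}\alpha_j^{2/3}\Big)^3
\le2\Delta_i\Big(\sum_{j\in I_i}\alpha_j\Big)^2 .
\]
Combining this with \eqref{event}, with $M\preceq2C$ and with the choice of $K$,
we obtain
\begin{equation}\label{avg}
\|\bar e_i\|_M^2\le2\cdot162K\Lambda\cdot\frac{256\Delta_i}{K^3}
=\frac{288^2\Lambda}{K^2}\Delta_i\le\frac{\sigma_{r+1}}{16}\Delta_i .
\end{equation}

\emph{Step 2: a convexity inequality, with at most $6r$ exceptions.}
For $1<i<N$, put $D_i=\bar e_{i-1}-\bar e_{i+1}$. This is a linear combination
of the mutually orthogonal steps $s_j$ with $j\in I_{i-1}\cup I_i\cup I_{i+1}$,
and the steps with $j\in I_i$ have coefficient $1$. Hence
$\|D_i\|^2\ge\Delta_i>0$, and $D_i\perp D_{i'}$ whenever $|i-i'|\ge3$.

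Let $\Pi$ be the orthogonal projector onto the span of the first $r$
eigenvectors of $H$. Call $i$ \emph{exceptional} if
$\|\Pi D_i\|^2>\frac12\|D_i\|^2$. Within each residue class modulo $3$, Bessel's
inequality gives $\sum_i\|\Pi D_i\|^2/\|D_i\|^2\le r$. So at most $6r$ indices
are exceptional. For every other $i$ with $1<i<N$, \eqref{avg} yields
\[
\frac{\sigma_{r+1}}2\Delta_i\le\sigma_{r+1}\|(I-\Pi)D_i\|^2\le\|D_i\|_M^2
\le\frac{\sigma_{r+1}}8(\Delta_{i-1}+\Delta_{i+1}),
\]
and therefore
\begin{equation}\label{convex}
\max\{\Delta_{i-1},\Delta_{i+1}\}\ge2\Delta_i .
\end{equation}

\emph{Step 3: decay between exceptions.}
Mark the indices $1$ and $N$ and all exceptional indices. Let $a<b$ be
consecutive marked indices, and put $i=\lfloor(a+b)/2\rfloor$. Start at $i$ and,
until $a$ or $b$ is reached, use \eqref{convex} to move to a neighbour at which
$\Delta$ is at least twice as large. The values strictly increase, so the walk
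never turns back. It makes at least $\lfloor(b-a)/2\rfloor$ moves. Since
$\Delta_a,\Delta_b\le E_a$, we get
\[
\Delta_i\le2^{-(b-a-1)/2}E_a .
\]
We have $\bar e_i\in\mathbb A_{iK}$ and $i+1\le b$. Lemma~\ref{geometry} and
\eqref{avg} thus give
\[
E_b\le E_{i+1}\le\|\bar e_i\|^2\le\frac{\|\bar e_i\|_M^2}{\sigma_1}
\le\frac{\kappa}{16}\Delta_i\le\kappa\,2^{-(b-a)/2}E_a .
\]
There are at most $6r+1$ pairs of consecutive marked indices, and $\kappa\ge1$.
Multiplying these inequalities gives
\[
E_N\le\kappa^{6r+1}2^{-(N-1)/2}E_1\le\varepsilon\|e_0\|^2 .
\]
Since $\|e_k\|$ is nonincreasing, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

\begin{proof}
Identify $\cX\in\R^{2\times1\times n}$ with a pair $(u,v)$ of vectors indexed by
$j\in\{0,\dots,n-1\}$, taken modulo $n$. Let $\omega\in(0,1)$. Choose the first
two horizontal slices of $\cA$ and $\cB$ so that they encode
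\[
u_j-v_j=0\quad\text{for all }j,\qquad\qquad
v_j-\omega u_{j-1}=\begin{cases}1,&j=0,\\0,&j\ne0,\end{cases}
\]
respectively. All other slices are zero, and their projections are the identity.
The system has the unique solution $u_j=v_j=\omega^j/(1-\omega^n)$, so $\V$ is
the whole space.

Let $S$ be the cyclic shift. The matrices
\[
G_1=\frac{1}{\sqrt2}\begin{bmatrix}I&-I\end{bmatrix},\qquad
G_2=\frac{1}{\sqrt{1+\omega^2}}\begin{bmatrix}-\omega S&I\end{bmatrix}
\]
each have orthonormal rows, and $H=G_1^\top G_1+G_2^\top G_2$. Stacked together
they form a square matrix. So $H$ has the same eigenvalues as the block matrix
with diagonal blocks $I$ and off-diagonal blocks $G_1G_2^\top$ and
$G_2G_1^\top$. Thus
\[
\lambda_1=1-\|G_1G_2^\top\|=1-\frac{1+\omega}{\sqrt{2(1+\omega^2)}} .
\]
This takes every value in $(0,1-1/\sqrt2)$, and we choose $\omega$ so that
$\lambda_1=\lambda$. Then
\[
\frac{(1-\omega)^2}{4}\le\frac{(1-\omega)^2}{2(1+\omega^2)}
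=\lambda(2-\lambda)\le2\lambda ,
\]
and hence $\omega^2\ge1-2(1-\omega)\ge1-6\sqrt\lambda$.

We claim that $\cX^k$ has $u_j=v_j=0$ for $k\le j\le n-1-k$. This holds for
$k=0$. The projection $\cP_1$ acts separately on the pairs $(u_j,v_j)$ and
preserves the property. The projection $\cP_2$ acts separately on the pairs
$(u_{j-1},v_j)$, and it fixes a zero pair unless $j=0$. It therefore shortens
the interval of zeros by at most one index at each end. An epoch applies $\cP_2$
once, and affine combinations preserve common zeros. The claim follows by
induction.

For $k\le n/4$ we conclude that
\[
\frac{\|e_k\|^2}{\|e_0\|^2}
\ge\frac{\sum_{j=k}^{n-1-k}\omega^{2j}}{\sum_{j=0}^{n-1}\omega^{2j}}
=\omega^{2k}\,\frac{1-\omega^{2(n-2k)}}{1-\omega^{2n}}
\ge\omega^{2k}\,\frac{n-2k}{n}\ge\frac12\big(1-6\sqrt\lambda\big)^k ,
\]
where the second inequality uses the concavity of $t\mapsto1-\omega^{2t}$.
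\end{proof}

\end{document}
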